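# The Two-Criterial Dynamic Lot Size Problem for Assembly Systems: An Approximation Scheme

Claude

*Autonomous unpublished manuscript*

The uncapacitated dynamic lot size model is considered for assembly trees of any size. The demand for the final product is arbitrary, and the set-up costs and echelon holding costs are nonnegative and time-constant. For every fixed $\varepsilon>0$, all efficient pairs of costs and stock are approximated within the factor $1+\varepsilon$ in polynomial time. For the costs alone, this replaces the known factor 2 by an approximation scheme. If the holding costs may carry an arbitrary common time-varying factor, no such scheme exists unless P = NP.

## 1. The problem

Richter [10] added the minimization of the stock to the cost criterion of the Wagner–Whitin model [14]. For one production stage with constant set-up cost $c$ and holding cost $h$, he obtained all efficient pairs of values by following the optimal solution while $c/h$ varies; see also [13]. The present paper treats the same two criteria for a product which is assembled from components.

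For such systems the cost criterion alone is already difficult. Stages in series can be optimized in polynomial time [6], but the dynamic program of Crowston and Wagner [4] for assembly trees is exponential in the number of periods. For constant demand there are policies within 2% of the optimum [11], and approximation schemes for the related joint replenishment problem [8]. For time-varying demand Roundy [12] proved the factor 2. Levi, Roundy and Shmoys [5] obtained the same factor for more general holding costs. To my knowledge, no smaller factor has been published.

It will be shown that, with time-constant costs, every factor $1+\varepsilon$ can be reached in both criteria at once (Theorem 2). The assumption of time-constant holding costs cannot be dropped (Theorem 3).

The $N$ stages form a tree in which every stage $v$, except the final one, supplies one successor $v^+$. Units are chosen so that the final product contains one unit from each stage. Let $d_t$ be the demand in period $t=1,\dots,T$ and $x_{vt}$ the production of $v$. The echelon stock $y_{vt}$ counts all units made by $v$ and not yet sold. The model is

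$$y_{vt}=y_{v,t-1}+x_{vt}-d_t,\qquad x_{vt}\ge0,\qquad y_{v0}=y_{vT}=0, \tag{1}$$

$$y_{vt}\ge y_{v^+t}, \tag{2}$$

$$F_1=\sum_v\sum_t\left(c_v\operatorname{sign}x_{vt}+h_vy_{vt}\right)\to\min, \tag{3}$$

$$F_2=\sum_v\sum_t q_vy_{vt}\to\min. \tag{4}$$

For the final stage the right-hand side of (2) is zero. The number $q_v$ is, for instance, the weight of the material added at stage $v$. All data are nonnegative integers given in binary. Leading periods without demand can be deleted, so $d_1>0$ is assumed. The case $N=1$ is the model of [10].

Following [9], a set of feasible solutions is called an *$\varepsilon$-cover* if, for every feasible solution, it contains one whose two values are at most $1+\varepsilon$ times as large.

For real $x,y$ put

$$w(x,y)=\sum_{x<t<y}(t-x)\,d_t ,$$

where $t$ runs through the periods. The sum of $w$ over disjoint open subintervals of $(x,y)$ is at most $w(x,y)$. This will be called superadditivity. Moreover,

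$$w(2x-y,y)\ge 2w(x,y)\qquad (x<y). \tag{5}$$

A *schedule* is a set $S\subseteq\{1,\dots,T+1\}$ containing $1$ and $T+1$. Its *lots* are the pairs $(a,b)$ of consecutive elements. Such a lot is made in period $a$ and has size $d_a+\dots+d_{b-1}$. Let $k(S)=|S|-1$, and let $H(S)$ be the sum of $w$ over the lots.

A *plan* is a family of schedules with $S_v\subseteq S_{v^+}$. For the final stage, $S_{v^+}$ always means $\{1,\dots,T+1\}$. A plan gives a feasible solution in which $v$ has at most $k(S_v)$ set-ups and total echelon stock $H(S_v)$. The converse is the classical nesting property [4], [6].

**Lemma 1:** *For every feasible solution there is a plan in which no echelon stock is larger and $k(S_v)$ is at most the number of set-ups of $v$.*

**Proof:** Start at the final stage. Obtain $S_v$ by moving each production period of $v$, and $T+1$, to the first element of $S_{v^+}$ which is not earlier.

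By induction, the original production of $v$ up to period $t$ covers all demand before the first element of $S_v$ after $t$. Indeed, let $t'$ be the first production period of $v$ after $t$, or $T+1$. By (2), the production of $v$ up to $t$ is at least that of $v^+$ (for the final stage, the demand) up to $t'-1$. The latter covers the demand before the element to which $t'$ was moved. ∎

**Example:** Let $T=2$ and $d_1=d_2=1$. Take a final stage with set-up cost 5 and one supplier with set-up cost 2, and let all $h_v=q_v=1$. The three plans give $(F_1,F_2)=(9,2),(13,1),(14,0)$. The second is efficient but minimizes no weighted sum of the criteria. Thus the method of [10] does not carry over to two stages.

The parametric one-stage problem nevertheless remains the main tool. Section 2 studies how far a production period can be moved at a given cost ratio, and how this freedom shrinks when the ratio falls. Section 3 uses the result to split the assembly problem into subproblems with $O(\log T)$ binary choices per stage. Three known ideas enter: the clustering of stages [7], [11], [12], the shifting technique [3], and the restriction to a few admissible positions [2]. The essential new step is the bound in Theorem 1.

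## 2. Stability of production periods in the one-stage problem

The one-stage problem with $c/h=\lambda$ consists in minimizing $\lambda k(S)+H(S)$. Fix $\lambda_0>0$ and a number $\delta$ such that $1/\delta\ge10$ is an integer. The ratio $\lambda_i=2^{-i}\lambda_0$ is said to have *level* $i=0,1,\dots$. Constants in $O(\cdot)$ depend only on $\delta$, and $\log$ is the binary logarithm.

An element $r\in\{1,\dots,T+1\}$ is an *$i$-substitute* for $s$ if, for all $t\in\{1,\dots,T+1\}$,

$$\lambda_i+w(r,t)\le(1+\delta)(\lambda_i+w(s,t)), \tag{6}$$

$$\lambda_i+w(t,r)\le(1+\delta)(\lambda_i+w(t,s)). \tag{7}$$

An $i$-substitute is also an $n$-substitute for every $n\le i$. If $r,r'$ are $i$-substitutes for $s,s'$, then (6) and (7) give

$$w(r,r')\le w(s,s')+3\delta\,(\lambda_i+w(s,s')). \tag{8}$$

For a period $s$ define

$$g_i(s)=\max\bigl\{1,\ \max\{g\ge0:\ w(s-g,\,s+g/\delta)\le\delta\lambda_i\}\bigr\},$$

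$$L_i(s)=\max_{1\le t\le s}\frac{(s-t)\lambda_i}{\lambda_i+w(t,s)},\qquad \rho_i(s)=1+\frac{L_i(s)}{g_i(s)} .$$

The inner maximum exists, since the function of $g$ is nondecreasing, left-continuous and unbounded. Clearly $1\le\rho_i(s)\le T$. The number $g_i(s)$ will measure how far $s$ may be advanced. The number $\log\rho_i(s)$ will measure for how many further levels the position of $s$ has to be remembered.

**Lemma 2:**

(i) $|g_i(s)-g_i(s')|\le|s-s'|$ *and* $\frac\delta2g_i(s)\le g_{i+1}(s)\le g_i(s)$.

(ii) $\log\rho_i(s+1)\le\log\rho_i(s)+O(1/g_i(s))$ *and* $|\log\rho_{i+1}(s)-\log\rho_i(s)|=O(1)$.

(iii) $w(s-g_i(s),s)\le3\lambda_i/\rho_i(s)$.

(iv) *If $a<s$ are periods with $w(a,s)>\delta\lambda_i/2$, then* $\log\rho_i(s)=O\bigl(1+\sum_{a\le t<s}1/g_i(t)\bigr)$.

**Proof:** (i) The interval $(s-g,s+g/\delta)$ contains the corresponding interval for $s'$ and $g-|s-s'|$. By (5), dividing $g$ by $2+1/\delta$ at least halves $w(s-g,s+g/\delta)$. Both statements follow.

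From now on write $g,L,\rho,\lambda$ for $g_i(s),L_i(s),\rho_i(s),\lambda_i$.

(ii) We have $L_i(s+1)\le L+1$ and $g_i(s+1)\ge\max\{1,g-1\}\ge g/(1+2/g)$. Hence $\rho_i(s+1)\le(1+2/g)(1+1/g)\rho$. The second statement follows from (i) and $L/2\le L_{i+1}(s)\le L$.

(iii) Always $w(s-g,s)\le\delta\lambda$; for $g=1$ this value is zero. This settles the case $L\le2g$. Otherwise let $t$ attain the maximum in $L$, and let $D$ be the demand in $(s-g,s)$. Since $s-t\ge L>2g$, we have $w(t,s)\ge D(s-t)/2$, and therefore $LD\le2\lambda$. Thus $w(s-g,s)\le gD\le2\lambda g/L\le3\lambda/\rho$.

(iv) Put $l=s-a$. The demand $D$ in $(a,s)$ exceeds $\delta\lambda/(2l)$. If $s-t>2l$, then $w(t,s)\ge D(s-t)/2$. It follows that $L\le4l/\delta$. On the other hand, (i) gives

$$\sum_{a\le t<s}\frac1{g_i(t)}\ge\sum_{j=1}^{l}\frac1{g+j}\ge\ln\Bigl(1+\frac l{2g}\Bigr).\qquad∎$$

**Lemma 3:** *For every level $i$ and period $s$ there is a set $C_i(s)\ni s$ of consecutive elements of $\{1,\dots,T+1\}$ with the following properties.*

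(i) *Each of its elements is an $i$-substitute for every period $s'$ with $s\le s'\le s+g_i(s)/4$.*

(ii) *Every schedule which misses $C_i(s)$ has a lot with $w>\delta\lambda_i/(2\rho_i(s))$.*

**Proof:** Use the same abbreviations. Let $r\ge s$ be the largest element satisfying (7) for all $t$. Let $C_i(s)$ consist of the positive integers in $(s-g/2,\,r]$.

(i) Let $a\in C_i(s)$. Inequality (7) holds for $a$ and $s'$, because $a\le r$ and $s'\ge s$. Inequality (6) is trivial if $a\ge s'$. Otherwise $1\le s'-a<3g/4\le g'$, where $g'=g_i(s')$, and

$$w(a,t)-w(s',t)=\sum_{a<\tau<t}d_\tau\min\{\tau-a,\ s'-a\}.$$

Since $g'>1$, the terms with $\tau<s'+g'/\delta$ sum to at most $\delta\lambda$. In the other terms $s'-a\le\delta(\tau-s')$, so they sum to at most $\delta w(s',t)$.

(ii) Such a schedule has a lot $(a,b)$ with $a\le s-g/2$ and $b>r$. In particular $r\le T$. Put $D=\sum_{\tau=s}^rd_\tau$ and $G=\sum_{\tau=s}^r(\tau-s)d_\tau$. As $r+1$ violates (7), there is a $t$ with

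$$\delta(\lambda+w(t,s))<w(t,r+1)-w(t,s)\le G+\max\{0,s-t\}D\le(G+LD)\,\frac{\lambda+w(t,s)}\lambda .$$

Hence $w(a,b)\ge G+gD/2\ge(G+LD)/(2\rho)>\delta\lambda/(2\rho)$. ∎

Next the horizon is divided into windows. A lot is *light* at level $i$ if $w\le\delta\lambda_i/2$. For a set $W=[a,b)$ of consecutive periods, with *end points* $a$ and $b$, let $n_i(W)$ be the least number of light lots into which $W$ can be cut. This number is attained by cutting greedily from the left. The end points of the greedy lots are the *cut points* of $W$.

The *windows* of level $i$ arise from those of level $i-1$, and for $i=0$ from the whole horizon. If $n_i(W)<2\delta^{-2}$, then $W$ is retained. Otherwise its greedy lots are joined into consecutive groups of at least $\delta^{-2}$ and fewer than $2\delta^{-2}$ lots, and these groups become windows. A window is always understood together with its level.

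Every window $W=[a,b)$ of level $i$ has $n_i(W)<2\delta^{-2}$. Unless it is the whole horizon, it also satisfies

$$n_i(W)\ge\delta^{-2},\qquad w(a,b)>\delta\lambda_i/2. \tag{9}$$

Let $n_i$ be the sum of $n_i(W)$ over the windows of level $i$.

**Lemma 4:**

(i) *Every schedule satisfies* $\lambda_ik(S)+H(S)\ge\delta\lambda_in_i/4$.

(ii) *Every window $W$ of level $i$ satisfies* $\sum_{s\in W}\bigl(1/g_{i+1}(s)-1/g_i(s)\bigr)=O(1)$.

**Proof:** (i) A greedy lot $(a,b)$ which is not the last of its window has $w(a,b+1)>\delta\lambda_i/2$. Either $S$ meets $\{a+1,\dots,b\}$, or the demand of these periods contributes more than $\delta\lambda_i/2$ to $H(S)$. These sets of periods are disjoint and avoid period 1. Hence the left-hand side is at least $\frac{\delta\lambda_i}2\bigl(1+\sum_W(n_i(W)-1)\bigr)$. Now use (9).

(ii) The sum equals $\int_1^\infty Q(g)g^{-2}\,dg$, where $Q(g)$ counts the $s\in W$ with $g_{i+1}(s)<g\le g_i(s)$. For such a pair $s,g$, the interval $(x,y)=(s-g,s+g/\delta)$ satisfies

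$$\delta\lambda_i/2<w(x,y)\le\delta\lambda_i .$$

It does not fit into a light lot, so it contains one of the $O(1)$ cut points of $W$.

Fix this cut point $a$, and let $\xi$ be maximal with $w(a-\xi,a+\xi)\le\delta\lambda_i$. The upper inequality gives $\min\{a-x,y-a\}\le\xi$. For each $g$ this leaves at most $2(\xi+1)$ values of $s$. The lower inequality and (5) give $w(2x-y,y)>\delta\lambda_i$. Hence $2(y-x)>\xi$, and so $g>\delta\xi/4$. The contribution of $a$ is therefore at most $2(\xi+1)/\max\{1,\delta\xi/4\}=O(1)$. ∎

Different parts of the horizon have to be treated at different levels. A *profile* is a function $p$ from periods to levels such that, for every $n$, the set $\{s:p(s)>n\}$ is a union of windows of level $n$. Then $p$ is constant on the window of level $p(s)$ containing $s$. These windows partition the horizon and are called the *windows of $p$*.

A profile also divides the horizon, from left to right, into *blocks*. A block $B$ beginning with $s$, where $p(s)=i$, is extended over the following periods $s'$ as long as

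$$p(s')=i,\qquad s'\le s+g_i(s)/4,\qquad \rho_i(s')\ge\rho_i(s)/2. \tag{10}$$

Its *cell* and its *expiry level* are

$$C(B)=C_i(s),\qquad e(B)=i+\bigl\lceil\log(4\rho_i(s)/\delta^2)\bigr\rceil .$$

Write $e(s')=e(B)$ for $s'\in B$. By Lemma 3(i), every element of $C(B)$ is an $i$-substitute for every period of $B$.

Call a schedule *$n$-regular* if all its lots have $w\le2\lambda_n/\delta$. Lemma 3(ii) shows that

$$\text{every $n$-regular schedule with } n\ge e(B) \text{ meets } C(B). \tag{11}$$

Before the expiry level, Lemma 2(iii) and (10) give, for every period $s$,

$$w\bigl(s-g_{p(s)}(s),\,s\bigr)\le24\lambda_n/\delta^2\qquad\text{if } n<e(s). \tag{12}$$

The *next profile* $p'$ is defined as follows: $p'(s)$ is the least $n$ such that $e\le n$ throughout the window of level $n$ containing $s$. Thus $p'(s)>n$ exactly when this window meets $\{e>n\}$. So $p'$ is a profile, and

$$p<e\le p'\le p+O(\log 2T).$$

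Put $p_0=0$ and $p_{j+1}=p_j'$.

One step may pass through about $\log T$ levels. The following theorem says that a bounded number of steps still produces only $O(\log T)$ blocks.

**Theorem 1:** *There is a constant $A$, depending only on $\delta$, such that for every demand sequence and all $j,l\ge0$, each window of $p_j$ meets at most $A^{l+1}\log 2T$ blocks of $p_{j+l}$.*

**Proof:** Fix a window $Z$ of $p_j$. Let $p$ be one of $p_j,p_{j+1},\dots$. Every window of $p$ which meets $Z$ lies in $Z$. Put

$$\Psi(p)=\log2T+\sum_{s\in Z}\frac1{g_{p(s)}(s)}+\sum_{s,s+1\in Z}|p(s+1)-p(s)| .$$

If $s\in Z$ has distance $\Delta$ from the nearest cut point of $Z$, then $g_{p_j(s)}(s)\ge\max\{1,\delta\Delta\}$. Hence $\Psi(p_j)=O(\log2T)$. Write $\Psi=\Psi(p)$. It suffices to show that $Z$ meets $O(\Psi)$ blocks of $p$ and that $\Psi(p')=O(\Psi)$.

(a) *The variation of $\rho$.* A *run* is a maximal interval of $Z$ on which $p$ is constant. There are at most $\Psi$ runs. Put $\varphi(s)=\log\rho_{p(s)}(s)\ge0$.

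At the beginning of the first run, $\varphi\le\log T$. Any other run, beginning at $s$, is preceded by a window $[a,s)\subseteq Z$ of $p$. By (9) and Lemma 2(ii), (iv),

$$\varphi(s)=O\Bigl(1+|p(s)-p(s-1)|+\sum_{a\le t<s}\frac1{g_{p(t)}(t)}\Bigr).$$

So the initial values of $\varphi$ in all runs sum to $O(\Psi)$. By Lemma 2(ii), so do the increases of $\varphi$ inside the runs. Since $\varphi\ge0$, the same holds for the decreases.

(b) *The number of blocks.* Disregard the first and the last block meeting $Z$. Every other block ends because a condition in (10) fails. The first condition fails at most $\Psi$ times. The third fails $O(\Psi)$ times inside runs, by (a). If the second fails, the block has more than $g_i(s)/4$ periods, each with $g_i\le\frac54g_i(s)$, and so it contributes at least $1/5$ to $\Psi$. Thus $Z$ meets $O(\Psi)$ blocks.

(c) *Exceptional windows.* A *stretch* of level $n$ is a maximal interval inside one run on which $p\le n<e$. The number of stretches of all levels in a run equals the initial value of $e-p$ plus the total increase of $e$ in the run.

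By (10) and Lemma 2(i), (ii), $\varphi$ varies by $O(1)$ in a block. Hence $e-p=\varphi+O(1)$, and $e$ changes only between blocks. By (a) and (b) there are $O(\Psi)$ stretches.

For each stretch of level $n$, declare the following windows of level $n$ *exceptional*: the one containing its first period, the one containing its last period, and the $48/\delta^3$ windows preceding the latter, as far as they exist. There are $O(\Psi)$ exceptional windows.

(d) *The variation of $p'$.* The last sum in $\Psi(p')$ counts the triples $(n,s,s')$ in which $s,s'$ are neighbours in $Z$ and $p'(s)\le n<p'(s')$.

If $n<p(s')$, the triple is also counted in $\Psi(p)$. Otherwise the window of level $n$ containing $s'$ lies in a run and meets a stretch of level $n$. Neither this window nor the stretch contains $s$. So the stretch has an end in the window, and the window is exceptional. Each window accounts for at most two triples. The sum is therefore $O(\Psi)$.

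(e) *The remaining sum.* Let $s\in Z$, $i=p(s)$ and $g=g_i(s)$. Let $i\le n<p'(s)$, and suppose that the window of level $n$ containing $s$ is not exceptional. We claim that

$$g_n(s)\ge\delta^4g/128. \tag{13}$$

This is trivial for $g<8$, so let $g\ge8$. The window meets a stretch of level $n$ and, not being exceptional, lies inside it. Let $z$ be the last period of the stretch. At least $48/\delta^3$ whole windows of level $n$ lie between $s$ and $z$. By (9), $w(s,z)>24\lambda_n/\delta^2$. Then (12) gives $g_i(z)<z-s$, and Lemma 2(i) gives $g<2(z-s)$.

Consequently $s'=s+\lfloor g/4\rfloor$ belongs to the stretch. The interval $(s'-g_i(s'),s')$ contains $(s-g/2,\,s+g/8)$. Let $D$ be the demand in $(s-g/8,\,s+g/8)$. By (12) applied to $s'$, we have $3gD/8\le24\lambda_n/\delta^2$. With $\xi=\delta^4g/128$ it follows that

$$w(s-\xi,\,s+\xi/\delta)\le2\xi D/\delta\le\delta\lambda_n .$$

This proves (13).

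Now write $1/g_{p'(s)}(s)$ as $1/g_{p(s)}(s)$ plus the increments $1/g_{n+1}(s)-1/g_n(s)$ for $p(s)\le n<p'(s)$. Consider the increments up to and including the last $n$ whose window is not exceptional, if there is such an $n$. By (13) and Lemma 2(i) they sum to $O(1/g_{p(s)}(s))$. All other increments belong to exceptional windows. Summed over $s$, they give $O(1)$ for each such window, by Lemma 4(ii). Hence $\Psi(p')=O(\Psi)$. ∎

## 3. Approximation of the efficient solutions

The two criteria are first combined, but only in order to measure errors. Let $\gamma_v,\eta_v$ be positive rational weights, and for a plan $S$ put

$$F(S)=\sum_v\bigl(\gamma_vk(S_v)+\eta_vH(S_v)\bigr).$$

The next lemma is the familiar clustering of stages [7], [11], [12]. It assigns a cost ratio to every stage.

**Lemma 5:** *Numbers $\mu_v>0$ with $\mu_{v^+}\le\mu_v$ can be found in polynomial time such that every plan satisfies*

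$$\sum_v\eta_v\mu_vk(S_v)\le\sum_v\gamma_vk(S_v),\qquad\sum_v\frac{\gamma_v}{\mu_v}H(S_v)\le\sum_v\eta_vH(S_v), \tag{14}$$

*and such that $\gamma_v-\mu_v\eta_v$ sums to zero over the stages with any given value of $\mu_v$.*

**Proof:** Call a set of stages closed if it contains the successor of each of its members, unless that successor has been deleted. Choose a nonempty closed set $U$ minimizing $\mu=\sum_U\gamma_v/\sum_U\eta_v$. This can be done by bisection on $\mu$ and dynamic programming on the tree. Put $\mu_v=\mu$ on $U$, delete $U$, and repeat.

The ratios do not decrease, because the union of two consecutive sets was a candidate at the earlier step. The sum of $\gamma_v-\mu\eta_v$ is zero over $U$ and nonnegative over each closed subset of $U$. Hence $\sum_U(\gamma_v-\mu\eta_v)f_v\ge0$ whenever $f_v\le f_{v^+}$ throughout $U$. Take $f_v=k(S_v)$ and $f_v=-H(S_v)/\mu$. ∎

Apply Section 2 with $\lambda_0=\max\mu_v$. Give $v$ the level $i_v$ with $\lambda_{i_v}\le\mu_v<2\lambda_{i_v}$, so that $i_v\le i_{v^+}$. Write $\lambda(v)=\lambda_{i_v}$ and $n(v)=n_{i_v}$. Lemmas 4(i) and 5 give, for every plan,

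$$\sum_v\eta_v\bigl(\lambda(v)k(S_v)+H(S_v)\bigr)\le F(S), \tag{15}$$

$$\sum_v\eta_v\lambda(v)n(v)\le\frac4\delta F(S),\qquad\sum_v\gamma_vn(v)\le\frac8\delta F(S). \tag{16}$$

A window of level $n$ belongs to *layer* $j$ if $p_j\le n<p_{j+1}$ on it. By the definition of a profile, each window belongs to exactly one layer. Put $m=\delta^{-3}$ and choose a residue $\kappa$ modulo $m$. The windows in the layers $j\equiv\kappa$ are *waived*: they will not be optimized. All other windows are *kept*.

For $j\ge0$ with $j\equiv\kappa$ put $j^-=\max\{0,j-m+1\}$. A *subproblem* is a pair $(j,Z)$, where $Z$ is a window of $p_{j^-}$. Its blocks are the blocks of $p_j$ which meet $Z$. Its windows are the windows inside $Z$ which belong to the layers $j^-,\dots,j-1$. Every kept window belongs to exactly one subproblem.

Since $p_j\ge j$, only the values $j\le m+\max i_v$ are needed. So there are polynomially many subproblems, and they can be constructed in polynomial time. By Theorem 1, each has at most $A^m\log2T$ blocks.

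An *outline* chooses, for each subproblem and each stage $v$, a set $R_v$ of blocks of that subproblem. The intention is that $v$ produces somewhere in each of the corresponding cells. For every stage except the final one it is required that

$$B\in R_v\ \text{ and }\ i_{v^+}<e(B)\quad\text{imply}\quad B\in R_{v^+}. \tag{17}$$

Let $W=[a,b)$ be a window of level $i_v$ in the subproblem. Consider the sequences $C_0=\{a\},C_1,\dots,C_l=\{b\}$ whose inner members are cells of blocks in $R_v$. Let $u(W,R_v)$ be the least value of

$$\sum_{r=1}^lw(\min C_{r-1},\ \max C_r)$$

over those sequences in which every term is at most $2\lambda(v)/\delta$. If there is no such sequence, put $u=\infty$. Computing $u$ is a shortest path problem.

Let $\omega_v$ be the number of windows of level $i_v$, and let $\nu_v$ be the sum of $n_{i_v}(W)$ over the waived ones. The *estimates* of the outline are

$$\hat k_v=\omega_v+\sum_{\text{subproblems}}|R_v|+2\nu_v,\qquad \hat H_v=\sum_{W\text{ kept, of level }i_v}u(W,R_v)+\frac{4\lambda(v)}\delta\,\nu_v .$$

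**Lemma 6:** *From an outline with finite estimates, a plan with $k(S_v)\le\hat k_v$ and $H(S_v)\le\hat H_v$ for all $v$ can be found in polynomial time.*

**Proof:** Start at the final stage. Each $S_v$ will be $i_v$-regular, contain the end points of all windows of level $i_v$, and meet all cells chosen for $v$.

The schedule $S_{v^+}$ already has these three properties. For the first two this follows from $i_v\le i_{v^+}$. For the third, let $B\in R_v$. Either $B\in R_{v^+}$ by (17), or $i_{v^+}\ge e(B)$ and (11) applies. For the final stage all three are trivial.

Let $S_v$ consist of the following elements of $S_{v^+}$:

- the end points of the windows of level $i_v$;
- one element of each cell chosen for $v$;
- for each inner cut point $a$ of a waived window of level $i_v$, the last element $\le a$ and the first element $\ge a$.

Then $k(S_v)\le\hat k_v$.

The elements of the first and third kind divide a waived window $W$ into at most $2n_{i_v}(W)$ parts. Each part is a lot of $S_{v^+}$ or lies in a light lot. So each has $w\le2\lambda(v)/\delta$, and further elements only subdivide the parts.

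In a kept window, take an optimal sequence for $u(W,R_v)$ and elements $s_r\in S_v\cap C_r$. For a lot $(s,s')$ of $S_v$ in this window, let $r$ be the last index with $s_r\le s$. Then $s_{r+1}\ge s'$, so the lot lies in $(\min C_r,\max C_{r+1})$. Thus it has $w\le2\lambda(v)/\delta$. By superadditivity, these lots together contribute at most $u(W,R_v)$. This proves both the regularity and $H(S_v)\le\hat H_v$. ∎

**Lemma 7:** *For every plan $S$ there are a residue $\kappa$, an outline and numbers $\alpha_v,\beta_v\ge0$ such that*

$$\hat k_v\le k(S_v)+\alpha_v,\qquad\hat H_v\le H(S_v)+\beta_v,\qquad\sum_v(\gamma_v\alpha_v+\eta_v\beta_v)\le40\,\delta F(S).$$

**Proof:** First, long lots are divided. Starting at the final stage, choose an inclusion-minimal schedule $S'_v$ with $S_v\subseteq S'_v\subseteq S'_{v^+}$ whose lots all have $w\le\lambda(v)/\delta$. The schedule $S'_{v^+}$ itself is a candidate.

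By minimality, the two neighbours of an added element enclose an interval with $w>\lambda(v)/\delta$. These intervals lie in lots of $S_v$ and form two families of disjoint intervals. So at most $2\delta H(S_v)/\lambda(v)$ elements are added. By (14), their total weight is at most $4\delta F(S)$.

Next, add to $S'_v$ the end points of the windows of level $i_v$. This gives a plan $S''$. By (9), $\omega_v-1\le\delta^2n(v)$, and by (16), $\sum_v\gamma_v(\omega_v-1)\le8\delta F(S)$. In particular $F(S'')\le3F(S)$.

For any $\kappa$, define an outline as follows. In the subproblem $(j,Z)$, put a block $B$ into $R_v$ if it contains a period $s\in S'_v\cap Z$, $s\ne1$, with

$$p_{j^-}(s)\le i_v<e(B).$$

Condition (17) holds, because $S'$ is a plan and $i_v\le i_{v^+}$. We have $e(B)\le p_{j+1}(s)$, and the ranges $[p_{j^-}(s),p_{j+1}(s))$ with $j\equiv\kappa$ are disjoint. So each period of $S'_v$ causes at most one choice, and period 1 causes none. Hence

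$$\hat k_v\le k(S'_v)+(\omega_v-1)+2\nu_v .$$

Let $W=[a,b)$ be a kept window of level $i_v$ in the subproblem $(j,Z)$. On $W$ we have $p_{j^-}\le i_v<p_j$. Therefore the block of every $s\in S'_v$ with $a<s<b$ lies in $R_v$, and its cell consists of $i_v$-substitutes for $s$. Use these cells, in the order of their periods, as the sequence for $u(W,R_v)$.

By (8), the term belonging to a lot $(s,s')$ of $S''_v$ is at most $w(s,s')+3\delta(\lambda(v)+w(s,s'))$. This does not exceed $2\lambda(v)/\delta$, so the sequence is admissible. Consequently

$$\hat H_v\le H(S_v)+3\delta\bigl(\lambda(v)k(S''_v)+H(S''_v)\bigr)+4\lambda(v)\nu_v/\delta .$$

By (15), the middle terms have total weight at most $9\delta F(S)$.

Finally, every window is waived for exactly one $\kappa$. So the average of $\nu_v$ over $\kappa$ is $\delta^3n(v)$. By (16), some $\kappa$ satisfies

$$\sum_v\bigl(2\gamma_v+4\eta_v\lambda(v)/\delta\bigr)\nu_v\le(16\delta^2+16\delta)F(S)\le18\,\delta F(S).$$

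The four errors sum to at most $39\,\delta F(S)$. ∎

The errors in Lemma 7 are bounded separately for set-ups and stock, and no gain in one is set against a loss in the other. For this reason the lemma also reaches efficient solutions which minimize no weighted sum.

**Theorem 2:** *Let $\varepsilon\in(0,1]$ be fixed. For the assembly model* (1)–(4) *with nonnegative time-constant $c_v,h_v,q_v$, any tree and any demand sequence, the following can be computed deterministically in time polynomial in the input length:*

(i) *for a given rational $Y>0$, a feasible solution with $F_2\le(1+\varepsilon)Y$ and $F_1\le(1+\varepsilon)F^*$, where $F^*$ is the minimum of $F_1$ subject to $F_2\le Y$;*

(ii) *an $\varepsilon$-cover, and in particular a solution whose costs are within the factor $1+\varepsilon$ of the minimum.*

**Proof:** (i) Put $\bar c=\sum c_v$. Producing in every period needs no stock, so $\bar c\le F^*\le T\bar c$. The case $\bar c=0$ is trivial. Otherwise, by trying $O(\log 2T)$ values, a number $\Phi$ with $F^*\le\Phi\le2F^*$ may be assumed known. Put

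$$\frac1\delta=\Bigl\lceil\frac{240}\varepsilon\Bigr\rceil,\qquad\theta=\frac1{NT(1+\sum_td_t)},\qquad\gamma_v=\frac{c_v}\Phi+\theta,\qquad\eta_v=\frac{h_v}\Phi+\frac{q_v}Y+\theta .$$

By Lemma 1, some plan $S$ has $\sum_v(c_vk(S_v)+h_vH(S_v))\le F^*$ and $\sum_vq_vH(S_v)\le Y$. For this plan $F(S)\le3$. By Lemma 7, for some $\kappa$ there is an outline with

$$\hat F_1:=\sum_v(c_v\hat k_v+h_v\hat H_v)\le(1+240\delta)F^*,\qquad\hat F_2:=\sum_vq_v\hat H_v\le(1+120\delta)Y .$$

Try every $\kappa$. Apart from constants, $\hat F_1$ and $\hat F_2$ are sums with one term for each pair of a subproblem and a stage, and this term depends only on the set $R_v$ of the pair. Let $P$ be the number of pairs. The conditions (17) connect the pairs in a forest, with one copy of the assembly tree for each subproblem. By Theorem 1, each set $R_v$ has at most $(2T)^{A^m}$ possible values.

Round each of the $P$ terms of $\hat F_2$ down to a multiple of $\delta Y/P$. Minimize $\hat F_1$ over the outlines with finite estimates whose rounded $\hat F_2$ is at most $(1+120\delta)Y$. This is done by dynamic programming. For each pair, each value of $R_v$ and each of the $O(P)$ possible rounded stock sums in its subtree, store the least cost sum. Merge the subtrees one at a time, and then the subproblems. The time is polynomial.

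The outline found has $\hat F_1\le(1+\varepsilon)F^*$ and $\hat F_2\le(1+121\delta)Y$. Lemma 6 turns it into the required solution. Among all trials, return the cheapest solution with $F_2\le(1+\varepsilon)Y$.

(ii) The stock $F_2$ of a plan is an integer between $0$ and $T\sum_td_t\sum_vq_v$. Apply (i) with $\varepsilon/3$ to $Y=\frac14(1+\varepsilon/3)^l$, $l=0,1,\dots$, until $Y$ exceeds this range. The first value covers the plans with $F_2=0$. The others cover all remaining plans, since $(1+\varepsilon/3)^2\le1+\varepsilon$. By Lemma 1 the result is an $\varepsilon$-cover. ∎

**Remark:** The exponent of $T$ grows very quickly with $1/\varepsilon$, so the algorithm is not proposed for practical use. No statement is made about the exact minimization of $F_1$.

The last theorem shows that the assumption on the holding costs is essential. It uses the following result of [1]: for some $\varepsilon_0>0$ it is NP-hard to find, in a cubic graph, a vertex cover within the factor $1+\varepsilon_0$ of the minimum.

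**Theorem 3:** *Let $h_vy_{vt}$ in* (3) *be replaced by $a_th_vy_{vt}$, where the factors $a_t>0$ are common to all stages and are given in binary. Then, for some $\varepsilon>0$, it is NP-hard to minimize $F_1$ within the factor $1+\varepsilon$. This holds even if every stage is at most two arcs away from the final stage.*

**Proof:** Lemma 1 still applies. Rational data are used below; they can be scaled to integers.

Take a cubic graph with vertices $1,\dots,n$, edge set $E$ and minimum cover size $\tau\ge|E|/3$. Put $U=n+2$ and $K=100(n+4)^3$. An initial period with demand 1 is followed by periods labelled $-1,0,\dots,n+2$. The factor for carrying stock into period $i$ is $K^{2\sigma_i}$, and the demand of period $j$ is $K^{2\pi_j}$, where

$$\sigma_{-1}=7U,\quad\sigma_0=4U,\quad\sigma_i=-i\ \ (i\ge1),$$

$$\pi_j=j\ \ (j\le n),\quad\pi_{n+1}=4U,\quad\pi_{n+2}=6U.$$

A stage of *type* $\vartheta$ has $h_v=K^{1-2\vartheta}$. It pays $K^{1+2(\sigma_i+\pi_j-\vartheta)}$ for every interval $[i,j]$ which its schedule misses. Call the interval compulsory if $\sigma_i+\pi_j\ge\vartheta$. Missing a compulsory interval costs at least $K$, and missing any other costs at most $1/K$. For $1\le j\le n$ the minimal compulsory intervals are as follows.

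| Type | Minimal compulsory intervals |
|---|---|
| $5U$ | $\{-1\}$, $[0,n+1]$, $\{n+2\}$ |
| $6U-j$ | $\{-1\}$, $[0,n+1]$, $[j,n+2]$ |
| $7U+j$ | $[-1,j]$, $[0,n+1]$ |

The final stage has set-up cost 1 and $h_v=0$. For each edge it has a supplier of type $5U$ with set-up cost 2. For each end $j$ of the edge, this supplier has two suppliers of types $6U-j$ and $7U+j$, each with set-up cost 1. All non-compulsory intervals together cost less than 1.

Consider a plan which meets all compulsory intervals, and let $X$ be the set of production periods of the final stage in $[0,n+1]$. The final stage pays $3+|X|$.

Suppose that the stage of an edge uses exactly one period $s\in X$. It then pays 8. Its supplier of type $6U-j$ needs three set-ups if $s\ge j$, and four otherwise. Its supplier of type $7U+j$ needs two if $s\le j$, and three otherwise. So the least set-up costs of the five stages are 19 if $s$ is an end of the edge, and 20 if not. If the stage of the edge uses two or more periods of $X$, these costs are at least $10+2(3+2)=20$.

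For given $X$, the least set-up costs are therefore $3+19|E|+|X|$ plus the number of edges not covered by $X$. So the minimum of $F_1$ is below $4+19|E|+\tau$. For $\varepsilon\le1$, a plan within the factor $1+\varepsilon$ costs less than $K$ and meets all compulsory intervals. Take the vertices in its set $X$ and add one end of every uncovered edge. This is a vertex cover of size at most $\tau+1+\varepsilon(4+58\tau)$. For $\varepsilon=\varepsilon_0/100$ and large $n$, this is at most $(1+\varepsilon_0)\tau$. ∎
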